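# Sharp Limits of Revenue Management under Mixtures of Markov Chain and Nested Logit Choice Models

Claude

*Autonomous unpublished manuscript*

We study assortment optimization in a market with a fixed number $m\ge2$ of customer segments, each following a choice model that is tractable on its own. Optimizing for each segment separately and offering the best of the resulting assortments earns a $1/m$ fraction of the optimal expected revenue. We show that improving this fraction by any constant is NP-hard when the segments follow Markov chain choice models. The same holds for nested logit models with segment-specific trees of sufficiently large constant depth. For two Markov chain segments and product revenues within a factor $\rho$ of each other, the approximation threshold is exactly $1/(2-1/\rho)$, and the best of three assortments attains it. Under the Small-Set Expansion Hypothesis, this threshold persists when one of the two segments is a multinomial logit model. Lastly, we consider the choice-based linear program for network revenue management, where treating $m$ Markov chain segments separately gives a linear-size relaxation with gap at most $m$. Without any complexity assumption, we show that for an explicit family of such mixtures, every linear relaxation of the sales polytope with gap at most $m-\epsilon$ has superpolynomial size.

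**Keywords:** Assortment optimization, mixture of choice models, hardness of approximation, network revenue management, extended formulations.

## 1. Introduction

A standard way to make a choice model more realistic is to divide the customers into a few segments and give each segment a simple model. Cao, Rusmevichientong and Topaloglu (2020) show that doing so can be computationally free. For a mixture of the multinomial logit and independent demand models, they solve the assortment problem by a linear program (LP), and they reduce the exponentially large LP for network revenue management to one of quadratic size. They close by asking about mixtures that involve other models.

There are reasons to expect that a few tractable segments remain manageable. A mixture of two multinomial logit models is NP-hard, but any fixed number of them admits a fully polynomial-time approximation scheme (FPTAS). The known strong inapproximability results for mixtures let the number of segments grow. Furthermore, both segments in Cao et al. (2020) are Markov chain choice models, and a single Markov chain segment has a compact LP. We show that this expectation fails at two segments, and by the largest possible margin.

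**Main Contributions:** We call $\alpha$ the *threshold* of a problem if a polynomial-time algorithm guarantees an $\alpha$ fraction of the optimal expected revenue, while guaranteeing $\alpha+\epsilon$ is NP-hard for every $\epsilon>0$.

*Markov Chain Segments.* For every fixed $m\ge2$, the threshold for a mixture of $m$ Markov chain choice models is $1/m$ (Corollary 4.2). In the worst case, therefore, nothing efficient improves on designing the assortment for one segment and ignoring the others. One of the segments can be an independent demand model over disjoint product families. We also determine the threshold for $m$ segments and any fixed set of $m$ revenue levels (Theorem 4.1). If the revenues are within a factor $\rho$ of each other, then the threshold is $1/(2-1/\rho)$ for two segments, and $1/(1+\ln\rho)$ when the number of segments is unrestricted.

*Logit Segments.* Guaranteeing $1/m+\epsilon$ is also NP-hard for $m$ nested logit segments with different trees, whose depth depends only on $m$ and $\epsilon$ (Theorem 5.1). Under the Small-Set Expansion Hypothesis, the threshold for one multinomial logit and one Markov chain segment is $1/2$ (Theorem 5.2). Thus, under this hypothesis, replacing the independent demand segment of Cao et al. (2020) by a general Markov chain takes the problem from exactly solvable to having no nontrivial constant guarantee.

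*Network Revenue Management.* We give explicit mixtures of $m$ Markov chain choice models for which no polynomial-size linear relaxation of the sales polytope has gap at most $m-\epsilon$ (Theorem 6.1). The constraints of the relaxation may depend arbitrarily on the choice model, but not on the revenues. This result is unconditional, and it matches the gap of the relaxation that treats the segments separately.

**Related Literature:** A single segment is solvable in polynomial time under the Markov chain choice model (Blanchet et al. 2016, Feldman and Topaloglu 2017) and under the multilevel nested logit model (Li et al. 2015). Rusmevichientong et al. (2014) prove NP-hardness for two multinomial logit segments. Désir et al. (2022) give an FPTAS for a fixed number of such segments and strong inapproximability for a growing number. Aouad et al. (2018) prove strong inapproximability for a growing number of preference lists. Berbeglia and Joret (2020) analyze revenue-ordered assortments, and our use of escalating revenues follows the hard examples in these two papers. Désir et al. (2020) show that one Markov chain segment is APX-hard under a cardinality constraint, whereas our problems have no constraints. Ma (2023) shows that randomized mechanisms do not improve on assortments for a Markov chain mixed with singleton lists. Le and Mai (2023) give integer programming methods for mixtures of cross-nested logit models. We know of no earlier tight inapproximability result for a fixed number of tractable segments.

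The choice-based LP is due to Gallego et al. (2004) and Liu and van Ryzin (2008). Meissner et al. (2013) tighten the segment-by-segment relaxation by adding cuts. Theorem 6.1 limits the worst-case benefit of any polynomial number of such cuts.

Our proofs borrow several ideas. Lemma 3.1 is a form of the coverage gap of Feige (1998); see also Feige et al. (2004). Composing coverage instances along a tree follows the approach of Halperin and Krauthgamer (2003) to group Steiner trees. The fact that a percolation cluster on a tree can be scanned by a Markov chain is used by Benjamini et al. (1995). Hitting one explicit collection of sets while avoiding another is the agnostic learning problem for disjunctions (Feldman et al. 2009). Our difficulty is that both collections must come from tractable choice models. Section 6 follows the framework of Yannakakis (1991) and Chan et al. (2016). The latter plant a hard instance on a small fraction of the variables, whereas our instances must use all variables evenly. Brown-Cohen and Raghavendra (2020) address a related issue for random constraint satisfaction problems. Our Fourier estimate is in the spirit of Gavinsky et al. (2008).

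**Organization:** Section 2 formulates the problem and gives baseline guarantees. Section 3 builds the main construction. Sections 4 and 5 treat Markov chain and logit segments. Section 6 treats network revenue management. Section 7 concludes.

## 2. Problem Formulation

There are $n$ products, forming the set $N$, and product $i$ has revenue $r_i\ge0$. Segment $\ell\in[m]=\{1,\ldots,m\}$ has size $\beta_\ell>0$. We do not normalize the sizes, since scaling does not affect approximation ratios. When we offer $S\subseteq N$, a customer in segment $\ell$ buys product $i$ with probability $\phi_{i\ell}(S)$. Writing $R_\ell(S)=\sum_{i\in S}r_i\,\phi_{i\ell}(S)$, we consider the problem

$$\max_{S\subseteq N}\ R(S),\qquad R(S)=\sum_{\ell=1}^m\beta_\ell\,R_\ell(S).\tag{Mixture}$$

In the *Markov chain choice model*, the customer moves among the products according to a transient Markov chain. She buys the first offered product that she visits, and buys nothing if she exits first. We describe chains with the help of auxiliary states. Recording only the visits to products gives an equivalent chain on $N$, which is computable by solving linear equations.

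In the *family model*, the products are partitioned into ordered lists, called families. The customer draws at most one family and buys its first offered product. This model is a Markov chain choice model, and it is the independent demand model when the families are singletons.

In the *nested logit model*, the products that the segment considers are the leaves of a rooted tree. A leaf has its preference weight if it is offered, and weight zero otherwise. An internal node other than the root, called a nest, has a dissimilarity parameter $\gamma\in(0,1]$. Its weight is the total weight of its children raised to the power $\gamma$. The root has an additional no-purchase child with weight one. Starting at the root, the customer repeatedly picks a child with probability proportional to its weight. A tree of depth one gives the multinomial logit model.

All of these are random utility models, so we may think of each customer as buying the first offered product on a random preference list. Let $S_\ell^*$ maximize $R_\ell$.

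**Proposition 2.1 (Baseline Guarantees)** *Assume that the segments follow random utility models.*

*(a) The best of $S_1^*,\ldots,S_m^*$ earns at least $1/m$ of the optimal expected revenue.*

*(b) If $m=2$ and all revenues lie in $[1,\rho]$, then the best of $S_1^*$, $S_2^*$ and $S_1^*\cup S_2^*$ earns at least $1/(2-1/\rho)$ of the optimal expected revenue.*

*Proof:* The optimal expected revenue is at most $\sum_\ell\beta_\ell R_\ell(S_\ell^*)$, and $R(S_\ell^*)\ge\beta_\ell R_\ell(S_\ell^*)$. This gives (a).

For (b), let $\alpha=1/(2-1/\rho)$. Offer each of $S_1^*$ and $S_2^*$ with probability $1-\alpha$, and their union with probability $2\alpha-1$. Consider a customer in segment 1 who pays $p$ under $S_1^*$. If she makes the same choice under the union, then she pays $p$ with probability at least $\alpha$. Otherwise, she makes a purchase under both $S_2^*$ and the union, so her expected payment is at least $(1-\alpha)p+\alpha\ge(1-\alpha+\alpha/\rho)\,p=\alpha p$. Segment 2 is symmetric. Thus, the expected revenue is at least $\alpha\sum_\ell\beta_\ell R_\ell(S_\ell^*)$. ∎

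## 3. A Pair of Conflicting Searches

We construct two ways of searching the same block of cheap products. Customers using the first search want one of these products, so we would like them to find one. Customers using the second search are on their way to a more expensive product, so we would like them to find nothing. It will be NP-hard to tell whether we can almost achieve both goals, or whether every gain on the first goal costs as much on the second.

A *coverage instance* consists of a set of items $W=[u]\times[q]$ with $u\ge2$, and an explicitly given distribution of a random set $C\subseteq W$ with $|C|\le f$, where $f\ge2$. We call the first coordinate of an item its group and the second its label. We identify a labeling $x\in[q]^u$ with the set $\{(y,x_y):y\in[u]\}$. Let $\psi(t)=1-e^{-t}$. The instance is *coverable* if some labeling meets $C$ with probability one. It is *$\eta$-diffuse* if

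$$\mathbb P\{C\cap X\ne\varnothing\}\le(1+\eta)\,\psi(|X|/u)\qquad\forall X\subseteq W.$$

**Lemma 3.1 (Coverage Gap)** *For every $\eta>0$, there are constants $q$ and $f$ for which it is NP-hard to distinguish coverable instances from $\eta$-diffuse instances.*

We give the proof in Appendix A. Let $I\subseteq W$ contain each item independently with probability $1/u$. In a diffuse instance, $C$ is essentially no easier to hit than $I$. In a coverable instance, some labeling always hits $C$, but hits $I$ with probability only about $1-1/e$. We amplify this difference by recursion.

We view $W^h$ as the set of leaves of a complete tree of height $h$. Let $C^0=W^0$ consist of the empty string. To generate $C^j\subseteq W^j$, draw $C$, and for each $w\in C$, prefix $w$ to all strings of an independent copy of $C^{j-1}$. Define $I^j$ from $I$ in the same way. For $Z\subseteq W^j$, let $Z_w=\{z:(w,z)\in Z\}$, and set

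$$A_j(Z)=\mathbb P\{I^j\cap Z\ne\varnothing\},\qquad B_j(Z)=\mathbb P\{C^j\cap Z\ne\varnothing\},\qquad F_j(Z)=\psi\Big(\frac1u\sum_{w\in W}F_{j-1}(Z_w)\Big),$$

with $F_0(Z)=\mathbf 1(Z\ne\varnothing)$. For a labeling $x$, let $x^h\subseteq W^h$ be its $h$-fold Cartesian power.

**Lemma 3.2 (Amplification)**

*(a) We have $F_h\le A_h$. If the instance is $\eta$-diffuse, then $B_h\le(1+\eta)^hF_h$.*

*(b) The value $A_h(x^h)$ is the same for all labelings $x$ and is at most $4/(h+4)$. If $x$ meets $C$ with probability one, then $B_h(x^h)=1$.*

*Proof:* We have $A_j(Z)=1-\prod_w(1-A_{j-1}(Z_w)/u)\ge\psi(\frac1u\sum_wA_{j-1}(Z_w))$, so $F_h\le A_h$ by induction.

To bound $B_j(Z)$, draw a copy of $C^{j-1}$ for every $w\in W$ before drawing $C$. Let $X$ be the set of items $w$ whose copy meets $Z_w$. Then $X$ is independent of $C$, and $C^j$ meets $Z$ exactly when $C$ meets $X$. Using diffuseness and Jensen's inequality, and then the induction hypothesis, we get

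$$B_j(Z)\le(1+\eta)\,\psi\Big(\frac1u\sum_wB_{j-1}(Z_w)\Big)\le(1+\eta)^jF_j(Z),$$

where we use $\psi(ct)\le c\,\psi(t)$ for $c\ge1$.

For (b), the numbers $t_j=A_j(x^j)$ satisfy $t_0=1$ and

$$t_j=1-(1-t_{j-1}/u)^u\le1-(1-t_{j-1}/2)^2=t_{j-1}(1-t_{j-1}/4).$$

Thus, $1/t_j\ge1/t_{j-1}+1/4$, which gives the bound. The last claim follows by induction. ∎

The second part says that $I^h\cap x^h$ is a critical branching process, which almost always dies out, whereas $C^h\cap x^h$ never does.

**Turning the Random Sets into Searches:**

Let $\mathcal L$ be the collection of all nonempty subsets of $W^h$ with at most $f^h$ elements, and let $\mu(L)=\mathbb P\{C^h=L\}$. A *block* has one product $(L,z)$ for each $L\in\mathcal L$ and $z\in L$. We say that this product belongs to *family* $L$ and is a *copy* of leaf $z$. The set $C^h$ is determined by at most $f^h$ independent draws of $C$. Thus, for constant $q$, $f$ and $h$, we can construct the block and $\mu$ in polynomial time.

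- The *family search* draws $L$ with probability $\mu(L)$ and visits the products of family $L$ in a fixed order. With the remaining probability, it visits nothing.
- The *tree search* traverses the tree in depth-first order, entering each child of the current node independently with probability $1/u$. At a leaf, it visits all copies of that leaf in a fixed order.

Each product lies in one family and is a copy of one leaf, so in either search, the current product determines the distribution of the remaining search. Therefore, both searches are Markov chains of polynomial size. The auxiliary states of the tree search record a node and the next child to consider.

For a subset $S$ of a block, let $a(S)$ and $b(S)$ be the probabilities that the tree search and the family search, respectively, encounter $S$. If $Z$ is the set of leaves with a copy in $S$, then $a(S)=A_h(Z)$ and $b(S)\le B_h(Z)$. Let $S^x$ consist of all copies of the leaves in $x^h$, so $b(S^x)=B_h(x^h)$.

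Given $\xi\in(0,1)$, choose $h$ with $4/(h+4)\le\xi$, and then $\eta$ with $(1+\eta)^h\le1+\xi$. By Lemma 3.2, we have $a(S^x)\le\xi$ for every labeling $x$, and

$$\begin{aligned}&\text{if the instance is coverable, then } b(S^x)=1\text{ for some }x;\\&\text{if the instance is $\eta$-diffuse, then } b(S)\le a(S)+\xi\text{ for all }S.\end{aligned}\tag{1}$$

## 4. Mixtures of Markov Chain Choice Models

For revenue levels $0<p_1<\cdots<p_m$, let

$$\Gamma=m-\sum_{\ell=1}^{m-1}\frac{p_\ell}{p_{\ell+1}}.$$

If all revenues are at these levels, then under any random utility model, the best revenue-ordered assortment earns at least $1/\Gamma$ of the optimal expected revenue, and $\Gamma\le1+\ln(p_m/p_1)$ (Berbeglia and Joret 2020, Theorem 3.2). In the next theorem, we show that this guarantee cannot be improved.

**Theorem 4.1 (Exact Threshold)** *Fix $m\ge2$ and rational numbers $0<p_1<\cdots<p_m$. For $m$ Markov chain segments and revenues in $\{p_1,\ldots,p_m\}$, the threshold of the* Mixture *problem is $1/\Gamma$. The hardness holds even when the first segment follows a family model.*

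*Proof:* Fix $\xi$, choose $h$ and $\eta$ as in (1), and take a coverage instance from Lemma 3.1. Create $m$ disjoint blocks, and give each product in block $j$ the revenue $p_j$. A customer in segment $\ell$ runs the tree search on blocks $1,\ldots,\ell-1$ in this order, then runs the family search on block $\ell$, and then leaves. She searches each block in only one way, so her path is a Markov chain. Segment 1 follows a family model.

Set $\beta_\ell=1/p_\ell-1/p_{\ell+1}$, with $1/p_{m+1}=0$. Then $p_j\sum_{\ell\ge j}\beta_\ell=1$ and $\sum_jp_j\beta_j=\Gamma$.

For an assortment $S$, let $a_j$ and $b_j$ be the values of $a$ and $b$ on its part in block $j$. Let $\pi_j=\prod_{i<j}(1-a_i)$, which is the probability that a customer in a segment $\ell\ge j$ reaches block $j$. Collecting the revenue by blocks gives

$$R(S)=\sum_{j=1}^m\pi_j\,p_j\Big(\beta_j\,b_j+a_j\sum_{\ell>j}\beta_\ell\Big).$$

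If the instance is coverable, then offering $S^x$ in every block earns at least $(1-\xi)^m\,\Gamma$. If it is diffuse, then $b_j\le a_j+\xi$, so every assortment satisfies

$$R(S)\le\sum_{j=1}^m\pi_j\,(a_j+\xi)\le1+m\xi,$$

because $\sum_j\pi_ja_j=1-\prod_j(1-a_j)$. For small enough $\xi$, a guarantee of $1/\Gamma+\epsilon$ distinguishes the two cases. ∎

**Corollary 4.2 (Segments and Revenue Ranges)** *For mixtures of Markov chain choice models and fixed $\rho>1$, the threshold is*

*(a) $1/m$, for any fixed number $m\ge2$ of segments and unrestricted revenues;*

*(b) $1/(2-1/\rho)$, for two segments and revenues in $[1,\rho]$;*

*(c) $1/(1+\ln\rho)$, for an unrestricted number of segments and revenues in $[1,\rho]$.*

*Proof:* The guarantees come from Proposition 2.1 and from revenue-ordered assortments. For hardness, apply Theorem 4.1. In (a), take $p_\ell=K^\ell$ with $K$ large. In (b), take $p_1=1$ and $p_2=\rho$. In (c), take $p_\ell=\rho^{(\ell-1)/(m-1)}$, for which $\Gamma\to1+\ln\rho$ as $m\to\infty$. Where necessary, use rational approximations inside $[1,\rho]$. ∎

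Proposition 2.1 compares against $\sum_\ell\beta_\ell R_\ell(S_\ell^*)$, the revenue of a seller who observes the segment of each customer. The proof of Theorem 4.1 shows that it is hard to improve on these guarantees even when one common assortment nearly attains this revenue.

## 5. Mixtures with Logit Segments

### 5.1 Nested Logit Segments

A nested logit model does not search in sequence, but the weights of its nests can imitate the recursion that defines $F_h$.

**Theorem 5.1 (Nested Logit)** *For every $m\ge2$ and $\epsilon>0$, there is a constant $d$ such that guaranteeing $1/m+\epsilon$ is NP-hard for $m$ nested logit segments with segment-specific trees of depth at most $d$. The dissimilarity parameters are rational numbers in $(0,1]$, some of which equal $1/n$.*

*Proof:* Let $K$ be a large integer. Choose $h$ with $32mK^4\le h+4$, and then $\eta$ with $(1+\eta)^h\le2$. Take a coverage instance from Lemma 3.1 and create $m$ blocks.

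We first replace $\psi$ by power functions. The elasticity $\gamma(s)=s\psi'(s)/\psi(s)=s/(e^s-1)$ is strictly decreasing and lies in $(0,1)$. Thus, $\log\psi$ is concave as a function of $\log t$, so

$$g_s(t):=\psi(s)\,(t/s)^{\gamma(s)}\ge\psi(t)\qquad\forall t\ge0,$$

with equality at $t=s$. Let $t_0=1$ and $t_j=\psi(t_{j-1})$, so that $t_h=F_h(x^h)\le4/(h+4)$. By continuity, we can pick $s_j$ near $t_{j-1}$ so that each $\gamma(s_j)$ is rational and $g_{s_h}\circ\cdots\circ g_{s_1}(1)\le2t_h$. These constants depend only on $h$.

Next, we build a *tree nest* on a block. The copies of each leaf form a nest with parameter $1/n$. Above these nests, we use the tree with leaves $W^h$, giving its nodes at height $j$ the parameter $\gamma(s_j)$. For a subset $S$ of the block, assign each leaf the value $(\text{number of its copies in }S)^{1/n}$, which is zero or lies in $[1,2]$. Assign each node at height $j$ the value $g_{s_j}(t)$, where $t$ is the total value of its children divided by $u$. Let $G(S)$ be the value at the top. Since $g_s\ge\psi$ and $g_s(2t)\le2g_s(t)$, Lemma 3.2 gives

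$$G(S^x)\le\frac{16}{h+4},\qquad\text{and}\qquad b(S)\le2\,G(S)\ \ \forall S\ \text{ in the diffuse case}.$$

If all products have preference weight $v$, then the weight of the tree nest is $c\,v^{\bar\gamma/n}G(S)$. Here, $\bar\gamma=\prod_j\gamma(s_j)$, and $c>0$ does not depend on $S$ and satisfies $|\log c|=O(\log u)$. We take $v$ to be a power of two with $c\,v^{\bar\gamma/n}\in[K^4,2K^4]$, which requires polynomially many bits.

The root for segment $\ell$ has the tree nests of blocks $1,\ldots,\ell-1$ as children. It also has one child for each family $L$ of block $\ell$ with $\mu(L)>0$. This child is a nest with parameter $1/n$, whose products have preference weight $(K\mu(L))^n$. The total weight of these family nests lies in $[Kb_\ell,2Kb_\ell]$. The depth is at most $h+2$.

Give block $\ell$ the revenue $K^\ell$ and set $\beta_\ell=K^{-\ell}$. The contribution of segment $\ell$ to $R(S)$ is then its probability of buying in block $\ell$, plus at most $1/K$ from the earlier blocks.

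In the coverable case, offer $S^x$ in every block. The tree nests of each segment have total weight at most $32mK^4/(h+4)\le1$, so $R(S)\ge mK/(K+2)$.

In the diffuse case, let $j$ be the first index with $b_j\ge K^{-2}$, with $j=m+1$ if there is none. A segment $\ell<j$ buys in block $\ell$ with probability at most $2/K$. A segment $\ell>j$ has a tree nest with weight at least $K^2/2$, so it buys in block $\ell$ with probability at most $4/K$. Thus, $R(S)\le1+5m/K$. Taking $K$ large completes the proof. ∎

### 5.2 One Multinomial Logit and One Markov Chain Segment

Consider a regular graph with vertex set $V$ and its stationary random walk $X_0,X_1,\ldots$. For $S\subseteq V$, write $\sigma(S)=|S|/|V|$. The expansion of $S$ is $\mathbb P\{X_1\notin S\mid X_0\in S\}$.

The *Small-Set Expansion Hypothesis* (Raghavendra and Steurer 2010) states that for every $\eta>0$, there is $\delta>0$ for which it is NP-hard to distinguish two cases. In the first, some $S$ with $\sigma(S)=\delta$ has expansion at most $\eta$. In the second, every such $S$ has expansion at least $1-\eta$. We use this hypothesis only in the next theorem.

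**Theorem 5.2 (Multinomial Logit and Markov Chain)** *Assume the Small-Set Expansion Hypothesis, and fix $\rho>1$. For one multinomial logit and one Markov chain segment, the threshold is $1/(2-1/\rho)$ for revenues in $[1,\rho]$, and $1/2$ for unrestricted revenues.*

*Proof:* By Proposition 2.1, we only need hardness, and it is enough to consider rational $\rho$. Let $K\ge2$ be a large integer, $M=6K^4$ and $\eta=(4KM)^{-2}$. Take a graph from the hypothesis. We may assume that $\delta|V|$ is an integer of at least four.

Each vertex is a product with revenue one, and there is a premium product with revenue $\rho$. The multinomial logit segment has size $1-1/\rho$. It considers only the vertices, each with preference weight $K/(\delta|V|)$. If we offer $S\subseteq V$, then its purchase probability is $b=K\sigma(S)/(\delta+K\sigma(S))$.

The Markov chain segment has size $1/\rho$ and makes repeated excursions. An excursion is a stationary random walk that ends with probability $1/M$ after each vertex. Before each excursion, with probability $K\delta/(1+K\delta)$, the customer instead visits the premium product and then leaves. Let $H(S)$ be the probability that one excursion meets $S$. She buys a vertex with probability $a=H(S)/(K\delta+H(S))$. Offering the premium product never hurts, and with it, the expected revenue is

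$$1+(1-1/\rho)(b-a).$$

In the first case of the hypothesis, take $S$ with $\sigma(S)=\delta$ and expansion at most $\eta$. An excursion that meets $S$ either starts in $S$ or enters it, so $H(S)\le\delta+M\eta\delta\le2\delta$. Thus, $b-a\ge1-3/K$.

In the second case, we show that $b-a\le1/K$ for every $S$. If $\sigma(S)\le\delta/K^2$, then $b\le1/K$. Otherwise, take $S'\subseteq S$ whose measure $\sigma'$ lies in $[\delta/K^2,\delta/2]$. Let $g(y)=\mathbb P\{X_1\in S'\mid X_0=y\}$, and let $Y$ consist of the $\lceil\delta|V|/2\rceil$ vertices with the largest values of $g$.

Since $S'\cup Y$ lies in a set of measure $\delta$, we have $\mathbb E[g\mathbf 1_Y]\le\eta\delta$. In particular, $g\le2\eta$ outside $Y$, so $\mathbb E[g^2]\le\eta\delta+2\eta\sigma'\le2\eta K^2\sigma'$. The transition operator is a contraction in $L^2$, so for every $i\ge1$,

$$\mathbb P\{X_0\in S',\,X_i\in S'\}\le\sqrt{\sigma'\,\mathbb E[g^2]}\le\frac{\sigma'}{2M}.$$

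By Bonferroni's inequality, the first $M$ vertices of the walk meet $S'$ with probability at least $M\sigma'/2$. An excursion has at least $M$ vertices with probability at least $1/3$. Therefore, $H(S)\ge M\sigma'/6\ge K^2\delta$, which gives $a\ge K/(K+1)$ and $b-a\le1/K$.

As $K\to\infty$, our bounds on the optimal expected revenue in the two cases approach $2-1/\rho$ and $1$. ∎

## 6. Network Revenue Management

The *sales polytope* $\mathcal P$ of a mixture is the convex hull of the vectors $(\sum_\ell\beta_\ell\,\phi_{i\ell}(S))_{i\in N}$ over all $S\subseteq N$. With $T$ periods, resource consumption matrix $\mathbf A$ and capacities $c$, the standard LP approximation is

$$\max\{T\,r^\top s\ :\ s\in\mathcal P,\ \ T\,\mathbf As\le c\}.\tag{Choice-Based LP}$$

A *linear relaxation of size $k$* is a set $\mathcal Q\supseteq\mathcal P$ that is the projection of a polyhedron defined by $k$ inequalities and any number of equations. Its coefficients may be arbitrary real numbers depending on the choice model. Its *gap* is the smallest $\Delta$ such that

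$$\max_{s\in\mathcal Q}r^\top s\le\Delta\,\max_{s\in\mathcal P}r^\top s\qquad\forall r\ge0.$$

If the gap exceeds $\Delta$, then replacing $\mathcal P$ by $\mathcal Q$ inflates the Choice-Based LP by more than a factor $\Delta$ for some revenues and ample capacities.

Cao et al. (2020) give a relaxation of size $O(n^2)$ with gap one for their mixture. For one Markov chain segment, Feldman and Topaloglu (2017) give a relaxation of size $O(n)$ with gap one. Using the latter separately for each of $m$ segments gives size $O(mn)$ and gap at most $m$, by the proof of Proposition 2.1. In the next theorem, we show that no polynomial size does better by a constant.

**Theorem 6.1 (No Compact Relaxation)** *Fix $m\ge2$ and $\epsilon>0$. There is an explicit sequence of mixtures of $m$ Markov chain choice models, with $n\to\infty$, such that the smallest size of a linear relaxation with gap at most $m-\epsilon$ grows faster than every polynomial in $n$.*

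The proof uses diffuse instances that look coverable on every small set of groups. In this section, $q$ is a power of two, and labels are binary vectors that we add modulo two.

**Lemma 6.2 (Locally Coverable Instances)** *For every $\eta>0$, there are $q$ and $f$ with the following property. For every $D\ge f$ and $\nu\in(0,1)$, there is an $\eta$-diffuse instance, together with a distribution of labels on each set of at most $D$ groups, such that*

*(a) these distributions agree on common groups, and the label of each group is uniform;*

*(b) if we draw $C$ and then labels for the groups that it touches, the labels meet $C$ with probability at least $1-\nu$.*

We give the proof in Appendix B. Fix such an instance, with $u_0$ groups. Modify its local distributions by resampling each label uniformly and independently with probability $\nu$. Property (a) is preserved, and (b) holds with $1-2\nu$.

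Let $u$ be a multiple of $u_0$. A *placement* $\omega$ consists of a uniformly random bijection from $[u]$ to $u/u_0$ copies of $[u_0]$, called *cells*, and an independent uniform shift $\tau_y$ for each group $y\in[u]$. It defines a coverage instance on $u$ groups. Pick a cell uniformly, draw $C$ from the fixed instance on that cell, and add $\tau_y$ to the labels of each group $y$. Since $\psi$ is concave, this instance is $\eta$-diffuse for every $\omega$.

The placement also defines a linear functional $\mathcal E_\omega$ on functions of labelings. View a labeling as a string of $u\log_2q$ bits, with characters $\chi_\alpha(x)=(-1)^{\langle\alpha,x\rangle}$. The *support* of $\alpha$ is the set of groups where $\alpha$ is nonzero, and $|\alpha|$ is its size. If some cell contains more than $D$ groups of the support, then set $\mathcal E_\omega\chi_\alpha=0$. Otherwise, let $\mathcal E_\omega\chi_\alpha$ be the expectation of $\chi_\alpha$ under the shifted local distributions, used independently in different cells.

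On functions that depend on at most $D$ groups in each cell, $\mathcal E_\omega$ is a true expectation. The next lemma shows that it is typically almost nonnegative on any other nonnegative function.

**Lemma 6.3 (Approximate Positivity)** *Let $d\ge1$ be an integer, $D\ge4d$ and $\xi>0$. For every function $G$ from labelings to $[0,1]$, with mean $\bar G$ under the uniform distribution,*

$$\mathbb E_\omega\big[(-\mathcal E_\omega G-\xi\bar G)^+\big]=O(u^{-d}),$$

*where the implied constant does not depend on $G$ or $u$.*

We give the proof in Appendix C.

**Proof of Theorem 6.1:**

Fix a small rational $\xi>0$. Choose $h$ and $\eta$ as in (1), take $q$ and $f$ from Lemma 6.2, and let $\nu=\xi/(2f^h)$.

For each $u\in\{2!,3!,\ldots\}$, we define a mixture on $m$ blocks. Segment $\ell$ runs the tree search on blocks $1,\ldots,\ell-1$, and then visits the products of a *uniformly* chosen family in block $\ell$. Let $K=|\mathcal L|/\xi$ and $\beta_\ell=K^{-\ell}$. This mixture does not depend on any coverage instance, and $n$ is polynomial in $u$.

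To get a contradiction, assume that infinitely many of these mixtures have a relaxation $\mathcal Q$ with gap at most $m-\epsilon$ and size bounded by a fixed polynomial. Choose $d$ so that this size plus $n+1$ is at most $u^{d-1}$. Apply Lemma 6.2 with $D=\max\{4d,f^{h+1}\}$. For large $u$ in our sequence, $u_0$ divides $u$.

We encode the placement in the revenues. Let $\mu_\omega$ be the distribution $\mu$ for the instance defined by $\omega$. In the revenue vector $r^\omega$, the products of family $L$ in block $\ell$ have revenue $K^\ell\,|\mathcal L|\,\mu_\omega(L)$.

In the notation of Section 4, purchases in the final family searches contribute $\sum_\ell\pi_\ell b_\ell$ to the expected revenue. By (1), this is at most $1+m\xi$. Purchases during tree searches contribute at most $K^{-\ell}K^{\ell-1}|\mathcal L|=\xi$ for each segment $\ell$. Therefore,

$$\max_{s\in\mathcal Q}\ (r^\omega)^\top s\le U:=(m-\epsilon)(1+2m\xi)\qquad\forall\omega.$$

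For a labeling $x$, offer $S^x$ in every block. Let $s^x$ be the resulting sales vector, and let $\hat s^x\le s^x$ count only the purchases in the final family searches. Neither vector depends on $\omega$. Let $B^\omega(x)=B_h(x^h)$ for the instance defined by $\omega$. By Lemma 3.2(b), we have $(r^\omega)^\top\hat s^x=\kappa\,B^\omega(x)$, where $\kappa\ge m(1-\xi)^m$ does not depend on $x$ or $\omega$.

For each $x$, fix a point in the polyhedron defining $\mathcal Q$ that projects to $s^x$. By LP duality, $U-(r^\omega)^\top s^x$ is a nonnegative combination of the constant one and the slacks at this point, with coefficients that depend only on $\omega$. Adding $(r^\omega)^\top(s^x-\hat s^x)$, which gives $n$ more terms, we get

$$U-\kappa\,B^\omega(x)=\sum_k\lambda_k^\omega\,G_k(x)\qquad\forall x,\omega.\tag{2}$$

Here, there are at most $u^{d-1}$ terms, $\lambda_k^\omega\ge0$, and the functions $G_k\ge0$ do not depend on $\omega$. Drop those that vanish identically, and scale the others so that $\max_xG_k(x)=1$. The left side of (2) is at most $U$, so $\lambda_k^\omega\le U$ and $\sum_k\lambda_k^\omega\bar G_k\le U$.

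Next, we bound $\mathcal E_\omega B^\omega$. Generate $C^h$ from independent draws $C_1,\ldots,C_{f^h}$, some of which may be unused. If $x$ meets all of them, then $x^h$ meets $C^h$. Thus, for fixed draws,

$$\mathbf 1(x^h\cap C^h\ne\varnothing)-1+\sum_i\mathbf 1(x\cap C_i=\varnothing)$$

is a nonnegative function of at most $f^{h+1}\le D$ groups. Applying $\mathcal E_\omega$ and averaging over the draws gives $\mathcal E_\omega B^\omega\ge1-2\nu f^h=1-\xi$.

By Lemma 6.3, the expectation of $\sum_k(-\mathcal E_\omega G_k-\xi\bar G_k)^+$ is $O(1/u)$. For large $u$, pick $\omega$ for which this sum is at most $\xi$. Applying $\mathcal E_\omega$ to (2), we get

$$U-m(1-\xi)^{m+1}\ \ge\ \sum_k\lambda_k^\omega\,\mathcal E_\omega G_k\ \ge\ -2\xi U.$$

Thus, $(m-\epsilon)(1+2m\xi)(1+2\xi)\ge m(1-\xi)^{m+1}$, which is false for small enough $\xi$. ∎

## 7. Conclusions

For a fixed number of Markov chain segments, treating the segments separately gives the best possible worst-case constant, both among polynomial-time algorithms unless P = NP, and among polynomial-size linear relaxations. The positive results for logit mixtures therefore rely on more than the tractability of each segment.

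Our results are worst-case, and several questions remain. The depth in Theorem 5.1 grows as $\epsilon$ shrinks, so we do not determine the threshold for a given depth, such as two. Theorem 5.2 rests on the Small-Set Expansion Hypothesis. Theorem 6.1 does not cover semidefinite relaxations or formulations whose constraints depend on the revenues.

## References

Aouad, A., V. Farias, R. Levi, D. Segev. 2018. The approximability of assortment optimization under ranking preferences. *Operations Research* **66**(6).

Arora, S., C. Lund, R. Motwani, M. Sudan, M. Szegedy. 1998. Proof verification and the hardness of approximation problems. *Journal of the ACM* **45**(3).

Benjamini, I., R. Pemantle, Y. Peres. 1995. Martin capacity for Markov chains. *Annals of Probability* **23**(3).

Berbeglia, G., G. Joret. 2020. Assortment optimisation under a general discrete choice model: A tight analysis of revenue-ordered assortments. *Algorithmica* **82**. Theorem numbering follows arXiv:1606.01371.

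Blanchet, J., G. Gallego, V. Goyal. 2016. A Markov chain approximation to choice modeling. *Operations Research* **64**(4).

Brown-Cohen, J., P. Raghavendra. 2020. Extended formulation lower bounds for refuting random CSPs. *Proceedings of SODA*.

Cao, Y., P. Rusmevichientong, H. Topaloglu. 2020. Revenue management under a mixture of multinomial logit and independent demand models. Working paper. Revised version in *Operations Research*, doi:10.1287/opre.2022.2333.

Chan, S. O., J. R. Lee, P. Raghavendra, D. Steurer. 2016. Approximate constraint satisfaction requires large LP relaxations. *Journal of the ACM* **63**(4).

Charikar, M., K. Makarychev, Y. Makarychev. 2009. Integrality gaps for Sherali–Adams relaxations. *Proceedings of STOC*.

Désir, A., V. Goyal, D. Segev, C. Ye. 2020. Constrained assortment optimization under the Markov chain–based choice model. *Management Science* **66**(2).

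Désir, A., V. Goyal, J. Zhang. 2022. Capacitated assortment optimization: Hardness and approximation. *Operations Research* **70**(2).

Feige, U. 1998. A threshold of ln n for approximating set cover. *Journal of the ACM* **45**(4).

Feige, U., L. Lovász, P. Tetali. 2004. Approximating min sum set cover. *Algorithmica* **40**(4).

Feldman, J., H. Topaloglu. 2017. Revenue management under the Markov chain choice model. *Operations Research* **65**(5).

Feldman, V., P. Gopalan, S. Khot, A. K. Ponnuswami. 2009. On agnostic learning of parities, monomials, and halfspaces. *SIAM Journal on Computing* **39**(2).

Gallego, G., G. Iyengar, R. Phillips, A. Dubey. 2004. Managing flexible products on a network. CORC Technical Report TR-2004-01.

Gavinsky, D., J. Kempe, I. Kerenidis, R. Raz, R. de Wolf. 2008. Exponential separation for one-way quantum communication complexity, with applications to cryptography. *SIAM Journal on Computing* **38**(5).

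Halperin, E., R. Krauthgamer. 2003. Polylogarithmic inapproximability. *Proceedings of STOC*.

Le, C., T. Mai. 2023. Constrained assortment optimization under the cross-nested logit model. arXiv:2304.08790.

Li, G., P. Rusmevichientong, H. Topaloglu. 2015. The d-level nested logit model: Assortment and price optimization problems. *Operations Research* **63**(2).

Liu, Q., G. J. van Ryzin. 2008. On the choice-based linear programming model for network revenue management. *Manufacturing & Service Operations Management* **10**(2).

Ma, W. 2023. When is assortment optimization optimal? *Management Science* **69**(4).

Meissner, J., A. Strauss, K. Talluri. 2013. An enhanced concave program relaxation for choice network revenue management. *Production and Operations Management* **22**(1).

O'Donnell, R. 2014. *Analysis of Boolean Functions*. Cambridge University Press.

Raghavendra, P., D. Steurer. 2010. Graph expansion and the unique games conjecture. *Proceedings of STOC*.

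Raz, R. 1998. A parallel repetition theorem. *SIAM Journal on Computing* **27**(3).

Rusmevichientong, P., D. Shmoys, C. Tong, H. Topaloglu. 2014. Assortment optimization under the multinomial logit model with random choice parameters. *Production and Operations Management* **23**(11).

Yannakakis, M. 1991. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences* **43**(3).

## Appendix A: Proof of Lemma 3.1

A *projection game* has left vertices $[u]$ with labels in $[q]$, right vertices with labels in a set $\Sigma$, and a distribution over edges $e=(y,v)$ under which $y$ is uniform. Each edge has a map $\pi_e:[q]\to\Sigma$. A labeling satisfies $e$ if $\pi_e$ maps the label of $y$ to the label of $v$. The value of the game is the largest probability of satisfying a random edge.

For every $\sigma>0$, there are constant label sets for which it is NP-hard to distinguish value one from value at most $\sigma$ (Arora et al. 1998, Raz 1998; see Feige 1998 for the regular form).

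Given $\eta$, choose an integer $k\ge2$ with $k/(k-1)\le1+\eta/2$, and then $\sigma$ with $k^4\sigma\le\eta\,\psi(\eta)/2$. To generate $C$, draw $v$ from its marginal distribution. Conditional on $v$, draw $k$ independent edges $e_j=(y_j,v)$. Draw a uniformly random function $g:\Sigma\to[k]$, and let

$$C=\{(y_j,\alpha)\ :\ j\in[k],\ \alpha\in[q],\ g(\pi_{e_j}(\alpha))=j\}.$$

We have $|C|\le f:=kq$, and the distribution has polynomial support. If a labeling satisfies $e_1,\ldots,e_k$, then its left part meets $C$ in group $y_j$, where $j$ is the value of $g$ at the label of $v$. Thus, a game with value one gives a coverable instance.

Assume that the value is at most $\sigma$. Fix $X\subseteq W$ and let $t=|X|/u$. Let $X_j$ be the set of labels that $X$ contains in group $y_j$, so $\mathbb E|X_j|=t$. By the union bound, $C$ meets $X$ with probability at most $t$. Since $\psi(t)\ge t/(1+t)$, this proves the diffuseness inequality for $t\le\eta$.

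For larger $t$, let $E_{ij}$ be the event that $\pi_{e_i}(X_i)$ and $\pi_{e_j}(X_j)$ intersect. If none of these events occurs, then $C$ misses $X$ with conditional probability at least $(1-1/k)^{\sum_j|X_j|}$. Using $(1-1/k)^s\le k/s$ for $s\ge1$, we get

$$\mathbb P\{C\cap X=\varnothing\}\ \ge\ \mathbb E\Big[(1-1/k)^{\sum_j|X_j|}\Big]-k^2\sum_{i<j}\mathbb E\Big[\frac{\mathbf 1(E_{ij})}{|X_i|\,|X_j|}\Big],$$

where the last ratio is zero outside $E_{ij}$. By Jensen's inequality, the first term is at least $e^{-kt/(k-1)}$.

We claim that each expectation in the sum is at most $\sigma$. Label each left vertex with a uniformly random label that $X$ contains in its group. Independently, label each right vertex by drawing an edge $e$ at that vertex and applying $\pi_e$ to a uniformly random label that $X$ contains at the other end. Use arbitrary labels when there is none to draw. This labeling satisfies a random edge with probability at least the expectation in question, which proves the claim.

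Therefore, for $t>\eta$,

$$\mathbb P\{C\cap X\ne\varnothing\}\le\psi\Big(\frac{kt}{k-1}\Big)+k^4\sigma\le\Big(1+\frac\eta2\Big)\psi(t)+\frac\eta2\,\psi(\eta)\le(1+\eta)\,\psi(t).\qquad∎$$

## Appendix B: Proof of Lemma 6.2

We use the Sherali–Adams gap for maximum cut (Charikar et al. 2009) in the following form. For every $D$ and $\nu'>0$, there is a graph in which every cut contains at most $2/3$ of the edges, together with consistent distributions of two-colorings on all sets of at most $D+1$ vertices, under which a random edge is cut with probability at least $1-\nu'$. By flipping all colors with probability $1/2$, we may assume that each color is uniform.

Define a projection game with binary labels. Its left vertices are the ordered pairs $(z,z')$ of adjacent vertices, and its right vertices are the vertices of the graph. Pick $(z,z')$ uniformly. With probability $1/2$, require its label to equal that of $z$. Otherwise, require its label to differ from that of $z'$. Any right labeling leaves at least $1/3$ of the edges uncut, and for each uncut edge one of the two requirements fails. Thus, the value is at most $5/6$.

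Let $k$ and $\sigma$ be as in Appendix A. By the parallel repetition theorem (Raz 1998), repeating the game a number of times that depends only on $\sigma$ reduces its value to at most $\sigma$. Write this number as $\log_2q$. The repeated game is a projection game with a uniform left marginal, so the construction in Appendix A gives an $\eta$-diffuse instance with $f=kq$. Note that $q$ and $f$ do not depend on $D$ or $\nu'$.

To label at most $D+1$ vertices of the repeated game, use an independent local coloring for each coordinate. In that coordinate, give both the left vertex $(z,z')$ and the right vertex $z$ the color of $z$. These distributions are consistent, and each label is uniform, which gives (a).

A random edge of the repeated game is violated with probability at most $\nu'\log_2q$. The edges $e_1,\ldots,e_k$ involve at most $k+1\le D+1$ vertices, so they are all satisfied with probability at least $1-k\nu'\log_2q$. In that case, the labels meet $C$. Taking $\nu'=\nu/(k\log_2q)$ gives (b). ∎

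## Appendix C: Proof of Lemma 6.3

We use two standard consequences of hypercontractivity on the Boolean cube (O'Donnell 2014, Chapter 9). If $g^{\le k}$ is the part of $g$ of degree at most $k$, then

$$\|g^{\le k}\|_2\le(p-1)^{-k/2}\|g\|_p\quad\text{for }1<p\le2,\qquad\|g^{\le k}\|_p\le(p-1)^{k/2}\|g^{\le k}\|_2\quad\text{for }p\ge2.\tag{3}$$

Throughout, $u$ is large. We have $\mathcal E_\omega\chi_\alpha=\chi_\alpha(\tau)\,c(\alpha)$, where $c(\alpha)$ depends on the bijection but not on the shifts $\tau$. Because of the resampling, $|c(\alpha)|\le(1-\nu)^{|\alpha|}$. Because single labels are uniform, $c(\alpha)=0$ if some cell contains exactly one group of the support. By orthogonality in $\tau$, every function $g$ satisfies

$$\mathbb E_\tau[(\mathcal E_\omega g)^2]=\sum_\alpha\hat g(\alpha)^2\,c(\alpha)^2\le\|g\|_2^2.\tag{4}$$

If $\bar G\le u^{-2d}$, then $\|G\|_2^2\le u^{-2d}$, and the lemma follows from (4). So, assume that $\bar G>u^{-2d}$.

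Let $j=12d$. Characters with $|\alpha|\le j$ have degree at most $j\log_2q$. Apply the first inequality in (3), using $\|G\|_p^2\le\bar G^{2/p}\le\bar G^2u^{4d(1-1/p)}$ with a constant $p$ close to one. We get

$$\sum_{|\alpha|\le j}\hat G(\alpha)^2\le\bar G^2u^{1/8}.\tag{5}$$

Let $J$ be the set of groups $y$ for which the terms in (5) whose support contains $y$ add up to more than $\bar G^2u^{-1/8}$. Then $|J|\le j\,u^{1/4}$.

Write $G=G_J+G_{\rm low}+G_{\rm high}$. Here, $G_J$ collects the characters supported in $J$. Among the other characters, $G_{\rm low}$ collects those with $|\alpha|\le j$, and $G_{\rm high}$ collects the rest. The quantity to be bounded is at most

$$(-\mathcal E_\omega G_J)^++|\mathcal E_\omega G_{\rm high}|+(|\mathcal E_\omega G_{\rm low}|-\xi\bar G)^+.$$

We show that each term has expectation $O(u^{-d})$.

*First Term.* The function $G_J$ is a conditional expectation of $G$, so it takes values in $[0,1]$. Thus, $\mathcal E_\omega G_J\ge0$ unless some cell contains more than $D$ groups of $J$. This event has probability at most

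$$|J|^{D+1}\Big(\frac{u_0}{u-D}\Big)^D=O\big(u^{(D+1)/4-D}\big)=O(u^{-2d}).$$

The bound follows from (4) and the Cauchy–Schwarz inequality.

*Second Term.* Let $|\alpha|=w>j$, and place the groups of the support one at a time. If $c(\alpha)\ne0$, then at least $w/2$ of them land in an already occupied cell. For $w\le\sqrt u$, this has probability at most

$$2^w\Big(\frac{w\,u_0}{u-w}\Big)^{w/2}\le u^{-w/6}\le u^{-2d}.$$

For $w>\sqrt u$, we have $c(\alpha)^2\le(1-\nu)^{2\sqrt u}\le u^{-2d}$. In both cases, $\mathbb E[c(\alpha)^2]\le u^{-2d}$, so (4) gives $\mathbb E_\omega[(\mathcal E_\omega G_{\rm high})^2]\le u^{-2d}$.

*Third Term.* For $y\notin J$ and $y'\ne y$, let $w_{yy'}$ be the sum of the terms in (5) whose support contains both $y$ and $y'$. Then $w_{yy'}\le\bar G^2u^{-1/8}$ and $\sum w_{yy'}\le j^2\bar G^2u^{1/8}$. If a character of $G_{\rm low}$ has $c(\alpha)\ne0$, then its support contains some $y\notin J$ and another group in the same cell. Therefore,

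$$\mathbb E_\tau[(\mathcal E_\omega G_{\rm low})^2]\le Y:=\sum_{y\notin J,\ y'\ne y}w_{yy'}\,\mathbf 1(y\text{ and }y'\text{ share a cell}).$$

Let $p=8d$. Expand $\mathbb E[Y^p]$ as a sum over sequences of $p$ pairs, and sum over the last pair first. There are at most $4p^2$ choices in which both of its groups appear in earlier pairs. In every other choice, one group is new. Conditional on the positions of the other groups involved, it lands in the cell of its partner with probability at most $u_0/(u-2p)$. Thus, summing over the last pair contributes a factor of at most

$$\bar G^2\Big(4p^2u^{-1/8}+\frac{j^2u^{1/8}u_0}{u-2p}\Big)=O(\bar G^2u^{-1/8}).$$

Repeating this step gives $\mathbb E[Y^p]=O(\bar G^{2p}u^{-d})$.

For a fixed bijection, $\mathcal E_\omega G_{\rm low}$ has degree at most $j\log_2q$ in the bits of $\tau$. The second inequality in (3), with exponent $2p$, gives $\mathbb E_\omega[(\mathcal E_\omega G_{\rm low})^{2p}]=O(\bar G^{2p}u^{-d})$. Lastly, $(|z|-\xi\bar G)^+\le z^{2p}/(\xi\bar G)^{2p-1}$ for every real $z$. Thus, the third term has expectation $O(\bar G\,u^{-d})=O(u^{-d})$. ∎
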